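# Variants of Cauchy's Method and the Maximal Order of Multipoint Methods with Inexact Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study deterministic iterations for a simple real root when the values of the function and its derivatives carry worst-case relative errors and all other arithmetic is exact. Suppose that the $k$th of $n$ evaluations has relative error at most $|x-\alpha|^{q_k}$, where $x$ is the starting point and $\alpha$ is the root. For every $n$ and all $q_1,\dots,q_n$, we determine the maximal order on analytic functions and construct a derivative-free method attaining it. The Kung–Traub bound $2^{n-1}$, recently proved by Colbrook, is the error-free case. We extend the convergence theorem of Liu and Li for variants of Cauchy's method to inexact data, and show that the fourth-order variants remain optimal whenever $f(x)$ and $f'(x)$ have equal precision. We also find the least total precision needed for each order.

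## 1. Introduction

Let $\alpha$ be a simple root of a real scalar equation $f(x)=0$, and let $\hat x$ denote the iterate that follows $x$. Newton's step $w=x-f(x)/f'(x)$ has order two. Cauchy's method

$$
\hat x=x-\frac{2}{1+\sqrt{1-2L_f(x)}}\,\frac{f(x)}{f'(x)},\qquad L_f=\frac{ff''}{f'^2}, \tag{1.1}
$$

has order three, at the price of a second derivative. Liu and Li [1] replaced $L_f$ by a three-parameter expression in $f(x)$, $f'(x)$ and $f(w)$. Their Theorem 2.1 gives order at least three, and order four for two choices of the parameters.

For exact data the best possible order is now known. Kung and Traub [2] reached order $2^{n-1}$ with $n$ evaluations and conjectured that it cannot be exceeded. After partial results of Woźniakowski [3] and Wasilkowski [4], Colbrook [5] proved the conjecture.

High orders matter mainly in multiple-precision computation, where one must also decide how accurately to evaluate. Brent [6, 7] worked out precisions that preserve the orders of the secant method and of inverse interpolation. Dembo, Eisenstat and Steihaug [8] analyzed inexact Newton methods. These results concern particular methods. To our knowledge, the maximal order over all methods with given precisions has not been determined.

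Here we determine it for relative errors, allowing derivatives of any order at adaptively chosen points. The answer is the number $P_n(q)$ in (2.2). It equals $2^{n-1}$ precisely when

$$
q_1\ge n-1,\qquad q_k\ge (n-k+1)2^{k-2}\quad(2\le k\le n). \tag{1.2}
$$

For every other choice of precisions, our bound is strictly smaller than that of [5].

Our method uses inverse interpolation, as in [2, 7], on a subset of the nodes selected from the data. In the upper bound, the use of Wronskians and the family of perturbations follow Colbrook [5]. So does the passage to a single entire function, which goes back to Brent, Winograd and Wolfe [9]. An inexact answer does not confine the perturbations to a subspace, as an exact one does. We therefore work with ellipsoids and prove a recursive inequality for Wronskians of all sizes.

Section 2 contains the methods, the main theorem and the error equation of the Cauchy variants. Section 3 treats particular choices of the precisions, including the best distribution of a given total. Section 4 gives examples, and Section 5 concludes.

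## 2. Development of Methods and Convergence Analysis

Put $e=x-\alpha$, with $0<|e|<1$, and let $q=(q_1,\dots,q_n)\in[0,\infty]^n$. At its $k$th step, a *method with precisions $q$* chooses a real node $z_k$ and an integer $d_k\ge0$, using $x$ and the earlier answers. It receives

$$
y_k=f^{(d_k)}(z_k)(1+\theta_k),\qquad |\theta_k|\le |e|^{q_k}. \tag{2.1}
$$

Thus $y_k$ has about $q_k\log_2(1/|e|)$ significant bits, and $q_k=\infty$ means an exact value. After $n$ answers the method returns $\hat x$. Its rules are deterministic and otherwise arbitrary. Partially defined rules may be extended in any way.

The method has *order at least $p$* if, at every simple zero of every real analytic $f$, we have $\hat x-\alpha=O(|e|^p)$ as $x\to\alpha$, uniformly over the errors (2.1). The constant may depend on $f$.

Define $P_0=1$ and

$$
P_k=P_k(q)=1+\min_{S\subseteq\{1,\dots,k\}}\Bigg(\sum_{i\le k,\ i\notin S}q_i+\sum_{i,j\in S,\ i<j}P_{i-1}\Bigg). \tag{2.2}
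$$

For $l\ge1$, let $W_k(l)$ be the same expression with $(l-1)\sum_{i\in S}P_{i-1}$ added inside the minimum. Then $W_k(1)=P_k$ and $W_0(l)=1$. Separating the cases $k\notin S$ and $k\in S$ gives

$$
W_k(l)=\min\{W_{k-1}(l)+q_k,\ W_{k-1}(l+1)+(l-1)W_{k-1}(1)\}. \tag{2.3}
$$

Hence $W_k(l)$ is nondecreasing in $k$, $l$ and $q$, and it is continuous and concave in $q\in[0,\infty)^n$. An entry $q_k=0$ can be deleted without changing $P_n$. If fewer than two entries remain, then $P_n=1$, which is attained by $\hat x=x$.

**The variants of Cauchy's method.** Let $y_1,y_2,y_3$ be the answers for $f(x)$, $f'(x)$ and $f(w)$, where now $w=x-y_1/y_2$. With $\tau=y_3/y_1$ and $(a,b,c)\ne0$, the methods of [1] are

$$
\hat x=x-H(K)\frac{y_1}{y_2},\qquad
K=\frac{2(a+by_2^2+cy_2)\tau}{a+by_2^2(1-\tau)^2+cy_2(1-\tau)}. \tag{2.4}
$$

In [1, (2.9)], $H(K)=2/(1+\sqrt{1-2K})$. In [1, (2.11)] the square root, and in [1, (2.13)] the whole function $H$, is replaced by its Taylor polynomial of degree $m\ge1$. In every case

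$$
H(K)=1+\tfrac12K+H_2K^2+O(K^3).
$$

Here $H_2=0$ for [1, (2.13)] with $m=1$, $H_2=1/4$ for [1, (2.11)] with $m=1$, and $H_2=1/2$ otherwise.

**A method with $n$ evaluations.** Let $n\ge2$ and all $q_k>0$. We evaluate only $f$, beginning at $z_1=x$ and $z_2=x+y_1$. If some $y_k$ is zero, we return $z_k$. Otherwise put

$$
t_k=\max_{i\le k}\big(-\log_2|y_i|\big),\qquad p_k=t_k+q_kt_1 .
$$

For a set $T$ of indices and $l\ge0$, let

$$
\sigma(T,l)=\min\Bigg\{\sum_{i\in T}t_i,\ \min_{j\in T}\Big(p_j-lt_j+\sum_{i\in T,\ i>j}(t_i-t_j)\Big)\Bigg\},
$$

with $\sigma(\emptyset,l)=0$. Put $s_k(l)=\max_{T\subseteq\{1,\dots,k\}}\sigma(T,l)$.

For $k=2,\dots,n$, choose $T\subseteq\{1,\dots,k\}$ with $\sigma(T,0)=s_k(0)$ and set

$$
z_{k+1}=\sum_{j\in T}z_j\prod_{i\in T\setminus\{j\}}\frac{y_i}{y_i-y_j}. \tag{2.5}
$$

The output is $\hat x=z_{n+1}$. No search through all subsets is needed, since $s_0(l)=0$ and separating the cases $k\notin T$ and $k\in T$ gives

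$$
s_k(l)=\max\big\{s_{k-1}(l),\ \min\{p_k-lt_k,\ s_{k-1}(l+1)+t_k\}\big\}. \tag{2.6}
$$

**Theorem 2.1.** *For every $n\ge1$ and $q\in[0,\infty]^n$, the maximal order of a method with precisions $q$ is $P_n(q)$. More precisely:*

*(i) Let $n\ge2$, let all $q_k>0$, and let $f$ be of class $C^n$ near a simple zero $\alpha$. Then method (2.5) is defined for $x$ near $\alpha$, and $\hat x-\alpha=O(|e|^{P_n(q)})$ uniformly over the errors (2.1).*

*(ii) Allow a method to choose each $q_k$ adaptively, together with $z_k$ and $d_k$, and suppose that $P_n(q)\le P$ in every run. Then there is an entire function, real on $\mathbb R$, with a simple real zero at which the uniform estimate $\hat x-\alpha=O(|e|^p)$ fails for every $p>P$.*

**Theorem 2.2.** *Let $f$ be of class $C^3$ near a simple zero $\alpha$, and put $d=f'(\alpha)$ and $c_2=f''(\alpha)/(2d)$. Assume that $q_1,q_2,q_3>0$ and $a+bd^2+cd\ne0$. Set*

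$$
\gamma=4H_2+\frac{2bd^2+cd}{a+bd^2+cd},\qquad \rho=e^2+|\theta_1|+|\theta_2| .
$$

*Then the methods (2.4) satisfy*

$$
\hat x-\alpha=e\,\big(c_2e+O(\rho)\big)\,\big((2-\gamma)c_2e+O(\rho+|\theta_3|)\big). \tag{2.7}
$$

*With exact data they have order four for all $f$ in exactly three cases:*

$$
H_2=0,\ a=c=0;\qquad H_2=\tfrac14,\ a=b=0;\qquad H_2=\tfrac12,\ b=c=0 .
$$

*In these cases the order under (2.1) is at least*

$$
1+\min\{1,q_1,q_2\}+\min\{2,q_1,q_2,q_3\}. \tag{2.8}
$$

*If $q_1=q_2$, or if $\min\{q_1,q_2\}\ge\min\{1,q_3\}$, no method with precisions $(q_1,q_2,q_3)$ has order higher than (2.8).*

We write $A\gtrsim B$ if $B=O(A)$, and $A\asymp B$ if also $A=O(B)$.

*Proof of Theorem 2.1(i).* We show by induction on $k\ge2$ that the nodes $z_1,\dots,z_k$ tend to $\alpha$ as $x\to\alpha$, and that

$$
|y_i|\asymp2^{-t_i}\quad(i\le k),\qquad |y_i-y_j|\gtrsim2^{-t_i}\quad(i<j\le k). \tag{2.9}
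$$

A zero answer at such a node means that the node is $\alpha$, so we may assume that none occurs. For $k=2$, (2.9) follows from $|y_1|\asymp|e|$ and $y_2-y_1=(f'(\alpha)+o(1))y_1$.

Assume (2.9). We have

$$
s_k(0)\ge\sigma(\{1,k\},0)=t_k+t_1\min\{1,q_1,q_k\}, \tag{2.10}
$$

so the chosen set $T$ is nonempty. Let $\varphi$ be the local inverse of $f$. By (2.1), $z_j=\varphi(y_j)+O(2^{-p_j})$.

Interpolation of $\varphi$ at the points $y_j$, $j\in T$, approximates $\varphi(0)=\alpha$ with error $O(\prod_{j\in T}|y_j|)$. The factor $y_i/(y_i-y_j)$ in (2.5) is $O(1)$ for $i<j$ and $O(2^{-(t_i-t_j)})$ for $i>j$. The definition of $\sigma(T,0)$ therefore gives

$$
z_{k+1}-\alpha=O(2^{-s_k(0)}). \tag{2.11}
$$

If $k<n$, then (2.10) and (2.11) give $y_{k+1}=o(2^{-t_k})$, which proves (2.9) for $k+1$. Together with $t_2\ge t_1=s_1(0)$, (2.11) also shows that

$$
t_k\ge s_{k-1}(0)-O(1)\qquad(2\le k\le n). \tag{2.12}
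$$

It remains to estimate $s_n(0)$. Fix $k$ and put $u_l=s_{k-1}(l)+lt_k$. Since $0\le t_j\le t_k$ for $j<k$, the definition of $\sigma$ shows that $u_l$ is nondecreasing in $l$. Thus (2.6) can be written as

$$
s_k(l)-s_{k-1}(l)=\min\{p_k,u_{l+1}\}-\min\{p_k,u_l\}.
$$

For $V_k(l)=s_k(0)+\dots+s_k(l-1)$, summation gives

$$
V_k(l)=V_{k-1}(l)+\min\{p_k,u_l\}-\min\{p_k,u_0\}.
$$

In particular, $V_1(l)=t_1\min\{1+q_1,l\}=t_1W_1(l)$. For $k\ge2$ we use $u_0=V_{k-1}(1)$ and (2.12) to obtain

$$
V_k(l)\ge\min\{V_{k-1}(l)+q_kt_1,\ V_{k-1}(l+1)+(l-1)V_{k-1}(1)\}-O(1).
$$

Comparison with (2.3) yields $V_k(l)\ge t_1W_k(l)-O(1)$ for $k+l\le n+1$. Hence $s_n(0)\ge t_1P_n-O(1)$, and (2.11) completes the proof. ∎

For part (ii) we need two lemmas. We denote the Wronskian by $\operatorname{Wr}$, the length of a compact interval $I$ by $|I|$, and the maximum norm on $I$ by $\|\cdot\|_I$.

**Lemma 2.3.** *(i) For real polynomials $g_0,\dots,g_l$ of degree at most $n$, where $1\le l\le n$,*

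$$
\|\operatorname{Wr}(g_0,\dots,g_l)\|_I\le C_n|I|^{-l}\,\|g_0\|_I\,\|\operatorname{Wr}(g_1,\dots,g_l)\|_I .
$$

*(ii) Let $J\subseteq I$ be intervals with $|I|\le\Lambda|J|$. For any finite family of polynomials $R_i$, there is $z\in J$ such that $|R_i(z)|\gtrsim\|R_i\|_I$ for all $i$. The constant depends only on $\Lambda$ and on bounds for the number and degrees of the polynomials.*

*Proof.* (i) Rescale to $I=[0,1]$. If $g_1,\dots,g_l$ are dependent, both sides vanish. Otherwise replace them by a basis of their span with orthonormal coefficient vectors. This multiplies both sides by the same factor. Such bases form a compact set, and independent polynomials have a nonzero Wronskian. So the last norm is bounded below, while the left side is $O(\|g_0\|_I)$.

(ii) Rescale to $J=[0,1]$, so that $I\subseteq[-\Lambda,\Lambda]$. Discard zero polynomials and normalize $\|R_i\|_I=1$. Equivalence of norms gives $\|R_i\|_J\gtrsim1$, and compactness then gives $\|\prod_iR_i\|_J\gtrsim1$. At a point where this norm is attained, each factor is bounded below, because the others have modulus at most one. ∎

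**Lemma 2.4.** *Let $f_0,\Omega$ be real polynomials with $f_0(\alpha_0)=0$, $\Omega(\alpha_0)\neq0$ and $(f_0/\Omega)'(\alpha_0)>8$. For $v$ in the Euclidean unit ball of $\mathbb R^{n+1}$, put*

$$
f_v=f_0+\Omega\,(v\cdot g),\qquad g(z)=\big(\varepsilon,\ z-\alpha_0,\ \dots,\ (z-\alpha_0)^n\big).
$$

*For every method, possibly with adaptive precisions, and every small $\varepsilon>0$, there are a vector $v$, a zero $\alpha(v)$ of $f_v$ and a run from $x=\alpha_0+2\varepsilon$ with the following properties. The $k$th answer has relative error at most $\varepsilon^{q_k}$ for $f_v$, no node equals $\alpha(v)$, and*

$$
|\alpha(v)-\alpha_0|\le\varepsilon/6,\qquad |\hat x-\alpha(v)|\gtrsim\varepsilon^{P_n(q)} .
$$

*The constant and the threshold for $\varepsilon$ depend only on $f_0,\Omega,\alpha_0,n$.*

*Proof.* Fix an interval $U$ centered at $\alpha_0$ on which $\Omega\ne0$, $(f_0/\Omega)'\ge8$ and $|g'|\le2$. The functions $F_v=f_v/\Omega$ satisfy $6\le F_v'\le M$ on $U$ for some fixed $M$, and $|F_v(\alpha_0)|\le\varepsilon$. For small $\varepsilon$, each has a unique zero $\alpha(v)\in U$, and $|\alpha(v)-\alpha_0|\le\varepsilon/6$.

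*The invariant.* We construct nested ellipsoids $\{v_k+A_ku:|u|\le1\}$, with $v_0=0$, $A_0$ the identity and $\|A_k\|\le1$. The first $k$ answers will be admissible for every member of the $k$th ellipsoid. Write $h=A_k^{T}g=(h_0,\dots,h_n)$ and

$$
G_l=\Big(\sum_{|S|=l}\operatorname{Wr}(h_i:i\in S)^2\Big)^{1/2}.
$$

By the Cauchy–Binet formula, $G_l^2$ is the Gram determinant of $h,h',\dots,h^{(l-1)}$. It is therefore unchanged by orthogonal changes of the coordinates $u$. We maintain

$$
G_l(\alpha(v_k))\gtrsim\varepsilon^{W_k(l)}\qquad(1\le l\le n+1-k). \tag{2.13}
$$

For $k=0$ this holds because the Wronskian of the first $l$ components of $g$ is a constant not smaller than $\varepsilon$.

*The range of the zero.* Assume (2.13), and put

$$
\bar\alpha(u)=\alpha(v_k+A_ku),\qquad z^*=\bar\alpha(0),\qquad r=|h(z^*)|=G_1(z^*).
$$

Then $0<r\le2\varepsilon$. Since $F_{v_k+A_ku}(z^*)=u\cdot h(z^*)$, all the zeros $\bar\alpha(u)$ lie in $I=[z^*-r/6,z^*+r/6]\subset U$.

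On $I$ we have $|h-h(z^*)|\le r/3$, so $|h|\le2r$. By implicit differentiation, the derivative of $\bar\alpha$ in the direction $h(z^*)/r$ is at most $-2r/(3M)$ throughout the unit ball. Consequently:

$(*)$ Every closed ball of radius $1/8$ inside the unit ball is mapped by $\bar\alpha$ onto a subinterval of $I$ of length $\gtrsim r$.

*The next answer.* Let $k<n$. The value requested next is an affine function of $u=(u_0,\dots,u_n)$. After an orthogonal change of coordinates, it has the form $Y+Zu_0$ with $YZ\ge0$. Put

$$
u^\circ=(\tfrac12,0,\dots,0),\qquad \eta=\varepsilon^{q_{k+1}},\qquad B=\tfrac18\operatorname{diag}(\eta,1,\dots,1).
$$

Define $\widetilde G_l$ as $G_l$, with $Bh$ in place of $h$. Apply $(*)$ to the ball centered at $u^\circ$, and Lemma 2.3(ii) to the polynomials $\widetilde G_l^{\,2}$. We obtain $u'$ such that $|u'-u^\circ|\le1/8$ and

$$
\widetilde G_l(\bar\alpha(u'))\gtrsim\|\widetilde G_l\|_I\qquad(1\le l\le n). \tag{2.14}
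$$

Give the answer $y_{k+1}=Y+Zu'_0$, and set $v_{k+1}=v_k+A_ku'$ and $A_{k+1}=A_kB$.

In the old coordinates, the new ellipsoid lies within distance $1/4$ of $u^\circ$, so it is contained in the old one. On it, the true value has modulus at least $|Z|/4$ and differs from the answer by at most $\eta|Z|/8$. The answer is therefore admissible.

We now bound $\widetilde G_l$ in two ways. First, $\widetilde G_l\ge8^{-l}\eta\,G_l$ pointwise. Second, every set of $l+1$ indices contains a set $S'$ of $l$ indices with $0\notin S'$, and for such a set $\widetilde G_l\ge8^{-l}|\operatorname{Wr}(h_i:i\in S')|$. Lemma 2.3(i), with $|I|=r/3$ and $|h|\le2r$, thus gives $\|\widetilde G_l\|_I\gtrsim r^{l-1}G_{l+1}(z^*)$.

Combining these bounds with (2.14), (2.13) and (2.3), we get for $l\le n-k$

$$
\widetilde G_l(\alpha(v_{k+1}))\gtrsim\max\big\{\eta\,G_l(z^*),\ G_1(z^*)^{l-1}G_{l+1}(z^*)\big\}\gtrsim\varepsilon^{W_{k+1}(l)} .
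$$

This is (2.13) for $k+1$. None of the constants depends on the queries or their precisions.

After $n$ answers the output is fixed. By $(*)$ and (2.13), the zeros belonging to the last ellipsoid fill an interval of length $\gtrsim\varepsilon^{P_n}$. We choose one that is not a node and whose distance from $\hat x$ is at least a third of this length. ∎

*Proof of Theorem 2.1(ii).* Start with $f_0(z)=z$, $\alpha_0=0$ and $\delta_1=1/8$. We construct real polynomials $f_j$ with $|f_j-f_{j-1}|\le\delta_j$ on the complex disc $|z|\le j+1$, where $\delta_{j+1}\le\delta_j/2$. Cauchy's estimate then gives $f_j'\ge3/4$ on $[-1,1]$. So $f_j$ has a unique zero $\alpha_j$ there, and $|\alpha_j|\le1/3$. Each stage supplies one run of the method, and $\alpha_j$ will differ from all nodes of the first $j$ runs.

At stage $j$, let $\Omega$ be a nonzero multiple of $\prod(z-z_i)^{d_i+1}$, the product being taken over all queries of the earlier runs. Then $\Omega(\alpha_{j-1})\ne0$. Choose the multiple small and of suitable sign, so that $(f_{j-1}/\Omega)'(\alpha_{j-1})>8$ and all perturbations in Lemma 2.4 with $\varepsilon\le1$ are bounded by $\delta_j$ on $|z|\le j+1$.

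Apply that lemma to $f_{j-1}$ with a sufficiently small $\varepsilon_j<1/(3j)$. It gives $f_j$ and a run from $x_j=\alpha_{j-1}+2\varepsilon_j$ such that

$$
|\hat x_j-\alpha_j|\ge\varepsilon_j^{P+1/j},
$$

$\Omega(\alpha_j)\ne0$, and $\alpha_j$ is not a node of this run. Put $\delta_{j+1}=\min\{\delta_j/2,\ \varepsilon_j^{P+1/j}/8\}$.

The limit $f$ is entire. It has a simple zero $\alpha$ with

$$
|\alpha-\alpha_j|\le\tfrac83\delta_{j+1}\le\tfrac13\varepsilon_j^{P+1/j}.
$$

Hence $e_j=x_j-\alpha$ lies in $[\varepsilon_j,3\varepsilon_j]$. Later corrections do not change any value requested in run $j$, so that run satisfies (2.1) for $f$. Finally,

$$
|\hat x_j-\alpha|\ge\tfrac23(e_j/3)^{P+1/j},
$$

which is not $O(e_j^p)$ for any $p>P$. ∎

*Proof of Theorem 2.2.* Put $\xi=(w-\alpha)/e$ and $\omega=\rho+|\theta_3|$. Then $y_1/y_2=e(1-\xi)$, and Taylor expansion gives

$$
\xi=c_2e+O(\rho),\qquad \tau=\xi\big(1-c_2e+O(\omega)\big).
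$$

In particular, $\xi^2$ and $e\xi$ are $O(\omega)$. Since $y_2=d+O(|e|+|\theta_2|)$, expansion of (2.4) gives

$$
H(K)=1+\tau+\gamma\tau^2+O\big(\tau^2(|e|+|\theta_2|+|\tau|)\big)=1+\xi\big(1-c_2e+\gamma\xi+O(\omega)\big).
$$

Therefore

$$
\frac{\hat x-\alpha}{e}=1-(1-\xi)H(K)=\xi\big(c_2e+(1-\gamma)\xi+O(\omega)\big),
$$

and (2.7) follows.

With exact data, order four for all $f$ means that $\gamma=2$ identically in $d$. For $H_2=0,\frac14,\frac12$ this condition reads $2a+cd=0$, $a=bd^2$ and $2bd+c=0$, respectively. These are the three listed cases. In each of them $a+bd^2+cd\ne0$ holds automatically, and (2.7) gives (2.8).

Let $q_{(1)}\le q_{(2)}\le q_{(3)}$ be the precisions in increasing order. Since $P_0=P_1=1$, formula (2.2) gives

$$
P_3=1+\min\{3,\ 1+q_{(1)},\ q_{(1)}+q_{(2)}\}=1+\min\{1,q_{(2)}\}+\min\{2,q_{(1)}\}. \tag{2.15}
$$

Under either of the stated conditions this equals (2.8), and Theorem 2.1 applies. ∎

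## 3. Some Special Cases

**(1°) Three exact evaluations.** Equation (2.7) reduces to

$$
\hat x-\alpha=(2-\gamma)c_2^2e^3+O(e^4).
$$

This recovers [1, Theorem 2.1], whose proof also needs $a+bd^2+cd\neq0$. The condition $\gamma=2$ is the familiar one for two-point methods, and the case $H_2=1/4$, $a=b=0$ is Ostrowski's method; see [10]. The method [1, (3.12)], listed there as having order four, has $\gamma=3$. Its order is therefore three.

**(2°) The full Kung–Traub order.**

**Corollary 3.1.** *Order $2^{n-1}$ is attainable with precisions $q$ if and only if (1.2) holds. The thresholds in (1.2) sum to $2^n-2$.*

*Proof.* Let $B_0=1$ and $B_k=2^{k-1}$ for $k\ge1$. Give the pair $i<j$ the weight $B_{i-1}$. The pairs in $\{1,\dots,k\}$ have total weight $B_k-1$, so $P_k\le B_k$ by induction.

The $k$th threshold is the total weight of the pairs in $\{1,\dots,n\}$ that contain $k$. Hence the thresholds sum to $2(B_n-1)$. If $q_k$ is below its threshold, the choice $S=\{1,\dots,n\}\setminus\{k\}$ gives $P_n<B_n$.

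Conversely, assume (1.2). For any $S\subseteq\{1,\dots,k\}$, the sum of the $q_i$ outside $S$ is at least the weight of the pairs not contained in $S$. Induction in (2.2) gives $P_k=B_k$ for all $k\le n$. ∎

**(3°) Precision proportional to the current accuracy.** Let $q_k=\beta P_{k-1}$ with $0<\beta<\infty$. Then

$$
P_n=1+\sum_{i=1}^n\min\{n-i,\beta\}\,P_{i-1}. \tag{3.1}
$$

Indeed, the bracket in (2.2) equals $\beta\sum_iP_{i-1}+\sum_{i\in S}(r_i-\beta)P_{i-1}$, where $r_i$ counts the elements of $S$ larger than $i$. The element with $r_i=r$ has $i\le n-r$, so its term is at least $-(\beta-r)_+P_{n-r-1}$. Here $y_+=\max\{y,0\}$. The sum of these bounds over $0\le r<n$ is attained by $S=\{i:n-i<\beta\}$, which proves (3.1).

With $L=\lfloor\beta\rfloor$ and $P_k=0$ for $k<0$, taking differences gives

$$
P_n=P_{n-1}+\dots+P_{n-L-1}+(\beta-L)P_{n-L-2}\qquad(n\ge1).
$$

For $\beta=1$ we obtain the Fibonacci numbers. At these precisions, no method has a larger limiting order per evaluation than the secant method's $(1+\sqrt5)/2$, whatever derivatives it uses.

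**(4°) A prescribed total precision.** For $1\le P\le2^{n-1}$, let

$$
D_n(P)=\min\{q_1+\dots+q_n:\ P_n(q)\ge P\}.
$$

By Theorem 2.1 and compactness, this is the least bound on $\sum q_k$ under which $n$ evaluations can give order $P$, even with adaptive precisions.

For $\zeta>0$, define finitely supported sequences by $\lambda_0=(1+\zeta,0,0,\dots)$ and

$$
\begin{gathered}
E_j(\zeta)=\sum_{l\ge0}(\lambda_j(l)-1)_+,\qquad \lambda_{j+1}(0)=1+E_j(\zeta),\\
\lambda_{j+1}(l)=\min\{\lambda_j(l),1\}+(\lambda_j(l-1)-1)_+\qquad(l\ge1).
\end{gathered}\tag{3.2}
$$

**Theorem 3.2.** *For $1\le P\le2^{n-1}$,*

$$
D_n(P)=P-1+\sup_{\zeta>0}\big(\zeta P-E_{n-1}(\zeta)\big). \tag{3.3}
$$

*For each $r\ge0$, the limit $\kappa(r)=\lim_{n\to\infty}D_n(2^{n-1-r})/2^{n-1-r}$ exists. We have $\kappa(0)=2$ and, as $r\to\infty$,*

$$
\kappa(r)=1+\frac1{r+(2-\nu)\log_2r+O(1)},\qquad \nu=\frac{\log2}{\log\frac{1+\sqrt5}{2}}. \tag{3.4}
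$$

Thus a method of order $2^{n-1}$ needs two significant digits of data for each digit it gains. Formula (3.4) says how far $r$ spare evaluations reduce this ratio.

*Proof.* Put $W_k(0)=0$ and $\Delta_k(l)=W_k(l+1)-W_k(l)$. Then $\Delta_0=(1,0,0,\dots)$ and $\Delta_k(0)=P_k$. At step $k$, write $\Delta=\Delta_{k-1}$ and $u_l=\Delta(l)+(l-1)\Delta(0)$, so that $u_0=0$. By (2.3), $W_k(l)-W_{k-1}(l)=\min\{q_k,u_l\}$. Hence

$$
\chi_l:=\Delta_k(l)-\Delta(l)=\min\{q_k,u_{l+1}\}-\min\{q_k,u_l\}.
$$

If $u_l$ is nondecreasing, then $0\le \chi_l\le u_{l+1}-u_l$ and $\sum_l\chi_l\le q_k$. It follows that

$$
\Delta_k(l)\le\Delta(l+1)+\Delta(0)\le\Delta_k(l+1)+\Delta_k(0),
$$

which is the same monotonicity for step $k+1$. It holds at step one, and hence at every step.

By induction in (3.2), the set $\{l:\lambda_j(l)>1\}$ has the form $\{0,\dots,\mu_j-1\}$ with $\mu_j\ge1$. For the usual pairing of sequences,

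$$
\begin{aligned}
\langle\lambda_j,\Delta_k\rangle-q_k
&\le\langle\lambda_j,\Delta\rangle+\sum_l(\lambda_j(l)-1)\chi_l\\
&\le\langle\lambda_j,\Delta\rangle+\sum_{l<\mu_j}(\lambda_j(l)-1)\big(\Delta(l+1)+\Delta(0)-\Delta(l)\big)\\
&=\langle\lambda_{j+1},\Delta\rangle .
\end{aligned}
$$

Equality holds throughout when $q_k=u_{\mu_j}$. Taking $j=n-k$ and summing over $k$, we obtain

$$
\max_q\Big((1+\zeta)P_n(q)-\sum_kq_k\Big)=\lambda_n(0)=1+E_{n-1}(\zeta). \tag{3.5}
$$

A maximizer is given recursively by

$$
q_k=\Delta_{k-1}(\mu_{n-k})+(\mu_{n-k}-1)P_{k-1}. \tag{3.6}
$$

Since $P_n$ is concave and continuous, $D_n(P)-(P-1)$ is convex and lower semicontinuous on $[1,2^{n-1}]$. It vanishes at $P=1$, and it is nonnegative by the choice $S=\emptyset$ in (2.2). By (3.5), its convex conjugate at $\zeta>0$ is $E_{n-1}(\zeta)$. In the biconjugate, slopes $\zeta\le0$ contribute at most zero, and zero is approached as $\zeta\downarrow0$. This proves (3.3).

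From (3.2) and the form of the set $\{\lambda_j>1\}$, we have

$$
2E_j-1\le E_{j+1}\le2E_j. \tag{3.7}
$$

So $2^{-j}E_j$ decreases to a limit $E$, which by (3.5) is convex and nondecreasing in $\zeta$. Interchanging two suprema in (3.3) gives

$$
\kappa(r)=1+\sup_{\zeta>0}\psi(\zeta),\qquad\psi(\zeta)=\zeta-2^rE(\zeta).
$$

Corollary 3.1 gives $\kappa(0)=2$.

To estimate $E$, let $\zeta=1/L$ with $L$ a positive integer. For $j\le L$ we have $\lambda_j=(1+\zeta,j\zeta,0,\dots)$. Let $F_i$ be the Fibonacci numbers, with $F_0=0$ and $F_1=1$. Then

$$
\lambda_{L+i}=\big(1+\zeta F_{i+1},\ 1+\zeta F_i,\ \zeta(F_{i+1}-1),\ 0,\dots\big)
$$

up to and including the first $i$ with $F_{i+1}>L+1$. For this $i$ we have $2^i\asymp L^\nu$ and $3/2\le E_{L+i}\le12$. By (3.7), $\frac12\le2^{L+i}E(1/L)\le12$. Monotonicity now gives

$$
E(1/R)\asymp2^{-R}R^{-\nu}\qquad\text{for all real }R\ge1 .
$$

Take $R=r+(2-\nu)\log_2r$. For fixed $A\ge0$ and large $r$, we get $2^rE(1/(R-A))\asymp2^AR^{-2}$, with constants independent of $A$. Hence $\psi(1/R)=1/R-O(R^{-2})$, and $\psi(1/(R-A))<\psi(1/R)$ for a sufficiently large fixed $A$. Since $\psi$ is concave and $\psi(\zeta)\le\zeta$, it follows that $\sup\psi\le1/(R-A)$. These two bounds prove (3.4). ∎

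## 4. Numerical Examples

The entries below are exact values of the preceding formulas. Table 1 compares the fourth-order Cauchy variants with the best method that uses three evaluations.

**Table 1.** Orders with three inexact evaluations.

| $(q_1,q_2,q_3)$ | Cauchy variants, (2.8) | Maximal order, (2.15) |
|---|---|---|
| $(2,2,2)$ | 4 | 4 |
| $(\infty,\infty,3/2)$ | 7/2 | 7/2 |
| $(1,1,1)$ | 3 | 3 |
| $(1/2,1/2,1/2)$ | 2 | 2 |
| $(\infty,1/2,\infty)$ | 2 | 5/2 |

The gap in the last row is real. For $f(z)=z$ and $\theta_2=|e|^{1/2}$, we have $\tau=\xi\sim|e|^{1/2}$, and the variants give $\hat x\sim-e\xi^2$. So some restriction on the precisions is needed in the optimality statement of Theorem 2.2.

Next, recursion (3.2) gives

$$
\begin{aligned}
E_2&=\max\{\zeta,\ 3\zeta-1,\ 4\zeta-3\},\\
E_3&=\max\{\zeta,\ 4\zeta-1,\ 7\zeta-4,\ 8\zeta-7\},\\
E_4&=\max\{\zeta,\ 5\zeta-1,\ 7\zeta-2,\ 10\zeta-4,\ 12\zeta-6,\ 14\zeta-9,\ 15\zeta-11,\ 16\zeta-15\}.
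\end{aligned}
$$

For $n=3,4,5$, the graph of $D_n$ is therefore the polygon through $(1,0)$ and the points in Table 2.

**Table 2.** Least total precision and optimal distributions (3.6).

| $n$ | Order $P$ | $D_n(P)$ | Precisions |
|---|---|---|---|
| 3 | 3 | 3 | (1, 1, 1) |
| 3 | 4 | 6 | (2, 2, 2) |
| 4 | 4 | 4 | (1, 1, 1, 1) |
| 4 | 7 | 10 | (2, 2, 3, 3) |
| 4 | 8 | 14 | (3, 3, 4, 4) |
| 5 | 5 | 5 | (1, 1, 1, 1, 1) |
| 5 | 7 | 8 | (1, 1, 2, 2, 2) |
| 5 | 10 | 13 | (2, 2, 3, 3, 3) |
| 5 | 12 | 17 | (2, 2, 3, 5, 5) |
| 5 | 14 | 22 | (3, 3, 4, 6, 6) |
| 5 | 15 | 25 | (3, 3, 5, 7, 7) |
| 5 | 16 | 30 | (4, 4, 6, 8, 8) |

## 5. Conclusions

Formula (2.2) gives the maximal order at simple roots for any number of evaluations and any relative precisions of the form (2.1). Function values alone attain it, so derivatives bring no gain in order. The fourth-order variants of Cauchy's method keep their order under relative errors $O(e^2)$, and no method with three evaluations keeps order four if any of the three exponents is lowered.

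The results concern deterministic methods, worst-case errors and exact arithmetic on the data. The precisions count the significant digits of the values received. They do not measure the work needed to produce those digits, which may be increased by cancellation near the root.
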